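# Random weights restore the Berry–Esseen rate in the product-CLT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The product-CLT of Duan, Popescu and Zhou gives asymptotic normality of $n^{-1/2}\sum_k X_kY_k$, where $X$ is a martingale difference sequence with unit conditional variances and $Y$ is an independent vector of weights. For constant weights the Berry–Esseen rate $n^{-1/2}$ fails, even if $X$ is bounded. We ask how random $Y$ must be for this rate to hold for every $X$ with $p>3$ bounded moments.

Under moment and normalization conditions, uncorrelated weights suffice. For bounded weights the sharp bound is $Q^{1/(p-1)}/\sqrt n$, where $Q$ measures the inner product of two independent copies of $Y$. For random signs the threshold is at entropy $\frac12\log n$: about $\sqrt n$ sign patterns give the rate $n^{-1/2}$, while every law of entropy at most $(\frac12-\alpha)\log n$ loses at least a factor $\log n$. As an application, the invariance principle for randomly projected inner products extends to martingale difference vectors.

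***Keywords:*** product-CLT; martingale; Berry–Esseen; random weights; entropy; random projection

## 1 Introduction

Inner products of independent random vectors arise whenever data are reweighted or projected at random. To study the projected inner product $X^TS^TSZ$, Duan, Popescu and Zhou [6] wrote it as a multiple of $X^TY$, placing all the complicated dependence in $Y$. Their product-CLT assumes that
$$
\mathbb E[X_k\mid\mathcal F_{k-1}]=0,\qquad \mathbb E[X_k^2\mid\mathcal F_{k-1}]=1, \tag{1.1}
$$
that $Y$ is independent of $X$ with $n^{-1}\sum Y_k^2\to1$ in probability, and that third moments are bounded. It concludes that
$$
\Delta(X,Y):=\sup_t\big|\mathbb P(X^TY\le t\sqrt n)-\Phi(t)\big|\to0 .
$$

For $Y=(1,\dots,1)$ the convergence can be slow. A martingale can watch its partial sum and behave badly only when that sum is close to a chosen threshold. With random weights, the martingale knows only the conditional law of the weighted sum. This suggests our question: *how much randomness must $Y$ have for $\Delta(X,Y)=O(n^{-1/2})$ to hold for every martingale?* The martingale may be designed with full knowledge of the law of $Y$.

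Our results are the following.

1. Uncorrelated weights restore the rate $n^{-1/2}$. No stationarity, mixing or higher conditional moments are assumed for either sequence.
2. For bounded weights we find the sharp rate in terms of one parameter, over the whole range from constant to uncorrelated weights.
3. For sign weights, the entropy needed is $(\frac12+o(1))\log n$.
4. The inner product of two independent martingale difference vectors satisfies the Berry–Esseen bound, and random projection preserves its law.

Section 2 states the theorems. Section 3 proves the rates and their sharpness, and Section 4 proves the entropy threshold. Section 5 treats random projections.

### 1.1 Brief review of rates in the martingale CLT

Under (1.1), the optimal rate for unweighted sums is $n^{-1/4}$ with bounded third moments and $n^{-1/2}\log n$ with bounded increments; see Bolthausen [1]. For every $p>2$, Dedecker, Merlevède and Rio [4, Proposition 3.1] constructed examples with bounded $p$-th moments and error at least $cn^{-(p-2)/(2p-2)}$. Further sharp bounds are in [8, 9].

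The rate theorem [6, Theorem 3] imposes no randomness on $Y$. For $Y=(1,\dots,1)$ it would give $O(n^{-1/2})$, so these examples show that it needs an additional hypothesis. We supply one, under stronger moment assumptions. The application in [6] has independent $X_k$ and is unaffected.

The closest work on random weights is by Dedecker, Merlevède and Peligrad [2], continued with Sharma [3]. Following Klartag and Sodin [10], they take weights uniform on the sphere. Under conditions on higher conditional moments, [2] obtains the faster rate $(\log n)^2/n$. Those results concern one particular law of the weights. Here the law is essentially arbitrary and may have only $\sqrt n$ atoms.

Several of our tools are borrowed. Lindeberg swapping with an induction on small-ball probabilities is from [1], and so is the idea of choosing the skewness adaptively. Computing the variance of a conditional law through two independent copies is as in [5]. Moment-preserving truncation is used, for example, in [7]. The new ingredients are the local variance estimate of Lemma 6 and the entropy argument of Section 4.

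## 2 Main theorems

Let $\mathcal M(p,A)$ be the class of adapted sequences $X_1,\dots,X_n$ satisfying (1.1) and $\|X_k\|_p\le A$. The vector $Y$ is always independent of $\mathcal F_n$, and $Y'$ is an independent copy of it. Put
$$
\langle y,y'\rangle_L=\sum_{k>n-L}y_ky'_k,\qquad
Q=Q(Y)=1\vee\max_{1\le L\le n}\frac{\mathbb E|\langle Y,Y'\rangle_L|}{\sqrt L}.
$$
We quantify the law of large numbers for $Y_k^2$ by
$$
\mathbb E\big(\langle Y,Y\rangle_L-L\big)^2\le b^2(L+\varepsilon^2L^2),\qquad 1\le L\le n, \tag{2.1}
$$
where $b\ge1$ and $0\le\varepsilon\le1$. Sign vectors satisfy this with $\varepsilon=0$. We take $n\ge2$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $p,A,b$.

**Theorem 1 (Berry–Esseen product-CLT).** *For every $p>3$ there is a finite $q=q(p)\ge 8$ with the following property. If $X\in\mathcal M(p,A)$, $\max_k\|Y_k\|_q\le b$ and (2.1) holds, then*
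$$
\Delta(X,Y)\le C\big(\sqrt{Q/n}+\varepsilon\big).
$$
*In particular, if $\mathbb EY_jY_k=0$ for $j\ne k$, then $\Delta(X,Y)\le C(n^{-1/2}+\varepsilon)$.*

**Remarks.** The last assertion follows from the identity $\mathbb E\langle Y,Y'\rangle_L^2=\sum_{j,k>n-L}(\mathbb EY_jY_k)^2$. The same identity bounds $Q$ for centered stationary weights with square-summable covariances. The weights may be strongly dependent. For example, $Y_k=\sqrt2\cos k\Theta$ with $\Theta$ uniform on $[0,2\pi]$ gives the rate $n^{-1/2}$ for the cosine transform of any $X\in\mathcal M(p,A)$ at a random frequency.

For $K$ a power of two, let $Y^{(K)}$ be a uniformly chosen row of a $K\times K$ Hadamard matrix, extended periodically to length $n$.

**Theorem 2 (Sharp rate).** *Let $X\in\mathcal M(p,A)$ and $|Y_k|\le b$, and let (2.1) hold with $\varepsilon=0$. Then*
$$
\sqrt n\,\Delta(X,Y)\le C\begin{cases}Q^{1/2}\log^4n,&p=3,\\ Q^{1/(p-1)},&3<p<\infty,\\ \log(2Q),&p=\infty.\end{cases} \tag{2.2}
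$$
*For $1\le K\le2\sqrt n$ we have $Q(Y^{(K)})\le3\sqrt n/K$. If also $3<p<\infty$ and $A\ge A_0(p)$, then*
$$
\sup_{X\in\mathcal M(p,A)}\Delta(X,Y^{(K)})\asymp\frac1{\sqrt n}\Big(\frac{\sqrt n}{K}\Big)^{1/(p-1)}. \tag{2.3}
$$

Thus about $\sqrt n$ sign patterns suffice. No other design can lower this exponent.

**Theorem 3 (Entropy threshold).**

(a) *There is a random sign vector $Y$ with at most $2\sqrt n$ values such that $\Delta(X,Y)\le C/\sqrt n$ for all $p>3$ and all $X\in\mathcal M(p,A)$.*

(b) *Let $0<\alpha<\frac12$ and $n\ge n_0(\alpha)$. For every random $Y\in\{-1,1\}^n$ with Shannon entropy at most $(\frac12-\alpha)\log n$, there is an $X$ satisfying (1.1) with*
$$
\Delta(X,Y)\ge c(\alpha)\frac{\log n}{\sqrt n}.
$$
*Moreover, each $X_k$ is either standard normal and independent of the past, or bounded by $2$.*

**Theorem 4 (Invariance principle for martingale difference vectors).** *Let $p>3$ and $q=q(p)$. Let $X\in\mathcal M(p,A)$, $Z\in\mathcal M(q,A)$ and the $m\times n$ matrix $S$ be independent. Suppose the entries of $S$ are i.i.d. with mean $0$, variance $1$ and $\|S_{11}\|_{2q}\le A$. Then $\Delta(X,Z)\le C/\sqrt n$, and*
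$$
\sup_t\left|\mathbb P\Big(\frac{X^TS^TSZ}{\sqrt{m^2n+mn^2}}\le t\Big)-\mathbb P\Big(\frac{X^TZ}{\sqrt n}\le t\Big)\right|\le C\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big).
$$

## 3 Proof of Theorems 1 and 2

When about $r^2$ steps remain, the martingale can exploit only the conditional density of the weighted sum smoothed at scale $r$. We will show that this density is deterministic up to a relative error of about $\sqrt{Q/r}$. We state the estimates first, deduce the upper bounds in Section 3.1, and prove the estimates in Section 3.2.

Write $\phi_s$ and $\phi_\Sigma$ for the centered normal densities of variance $s$ and covariance $\Sigma$. Let $G$ be a standard normal variable independent of everything else, and let $\mathbb E_Y$ integrate over $Y$ only. The function $w_r(x)=r^{-1}(1+|x|/r)^{-2}$ has integral $2$ and satisfies
$$
w_r(x+u)\le(1+|u|/r)^2w_r(x),\qquad c\,\phi_{r^2/4}\le w_r\le C\,w_r*\phi_{r^2/4},\qquad w_r\le\frac\rho r w_\rho\quad(r\le\rho). \tag{3.1}
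$$

Fix $0<\delta\le1$ and $0\le\eta\le\frac16$ with $\delta+3\eta\le1$, and fix $H$ with $2/\delta\le H\le\sqrt n$. Constants do not depend on these parameters until they are chosen. For $0\le k\le n$ define
$$
r_k=\sqrt{n-k+H^2},\qquad b_k=b(r_k/H)^\eta,\qquad T_k=\delta r_k(H/r_k)^{\delta+3\eta}.
$$
Then $r_{k-1}\asymp r_k$, $r_0\le\sqrt{2n}$, $T_k\ge2$ and $b_kT_k\le br_k$. Comparison with an integral gives
$$
\sum_{j\le k}r_j^{-2-\beta}\le\frac3\beta\, r_k^{-\beta}\quad(0<\beta\le1),\qquad 
\sum_{j\le k}\frac{b_j^3T_j}{r_j^3}\le C\Big(\frac H{r_k}\Big)^{\delta}. \tag{3.2}
$$

Call $y\in\mathbb R^n$ *regular* if $|y_k|\le b_k$ for all $k$ and $|\langle y,y\rangle_L-L|\le L/50$ for all $L$. Call $X$ *regular* if it satisfies (1.1), $|X_k|\le2T_k$ and $\|X_k\|_p\le C$. For regular $X$, the variables $\gamma_k=\mathbb E[|X_k|^3\mid\mathcal F_{k-1}]$ satisfy
$$
1\le\gamma_k\le2T_k,\qquad\|\gamma_k\|_{p-2}\le C. \tag{3.3}
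$$
The last bound is Jensen's inequality for the probability measure $X_k^2\,d\mathbb P(\cdot\mid\mathcal F_{k-1})$. Put $M_k^y=\sum_{j\le k}X_jy_j$.

**Lemma 5.** *If $X$ and $y$ are regular, then $\mathbb E\,w_{r_k}(M_k^y-z)\le C/\sqrt n$ for all $k$ and $z$.*

Let $g_k(y,\cdot)$ be the centered normal density of variance $r_k^2/4+\sum_{j\le k}y_j^2$. For Borel functions $a,z:\mathbb R^n\to\mathbb R$, set
$$
\Xi_k(a,z)=\mathbb E_Y\Big[a(Y)\Big(\phi_{r_k^2/4}\big(M_k^Y-z(Y)\big)-g_k\big(Y,z(Y)\big)\Big)\Big],\qquad 
v_k=\sup_{|a|\le1,\ z}\|\Xi_k(a,z)\|_2 .
$$

**Lemma 6.** *If $X$ and all values of $Y$ are regular, then*
$$
v_k^2\le\frac{Cb_k^3\bar Q}{nr_k},\qquad\text{where }\bar Q=H+Q(Y)/\delta .
$$

We record two more bounds for regular $X$ and $Y$. Since $g_k\le C/\sqrt n$, Lemma 5 gives
$$
\|\Xi_k(a,z)\|_1\le C/\sqrt n\qquad(|a|\le1). \tag{3.4}
$$
The convolution bound in (3.1) and Minkowski's inequality give
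$$
W_k:=\mathbb E_Yw_{r_k}\big(M_{k-1}^Y-z(Y)\big)\le\frac C{\sqrt n}+V_k,\qquad\|V_k\|_2\le Cv_{k-1}, \tag{3.5}
$$
with $V_k=C\int w_{r_{k-1}}(u)\,|\Xi_{k-1}(1,z+u)|\,du$.

Finally, let $\mathcal G$ consist of $n$ and the integers $\lfloor1.001^i\rfloor,\lceil1.001^i\rceil$ lying in $[1,n]$. Each dyadic interval contains boundedly many points of $\mathcal G$. Each integer $L\in[1,n]$ has neighbors $L^\pm\in\mathcal G$ with $L^-\le L\le L^+\le1.001L^-$.

### 3.1 The upper bounds

**Step 1: regularizing the weights.** Let $D(y)$ be the least $D\in\{0,\dots,n\}$ such that
$$
|y_k|\le b_k\ \text{ for }k\le n-D,\qquad|\langle y,y\rangle_L-L|\le L/100\ \text{ for }D\le L\le n.
$$
Put $D(y)=n$ if there is no such $D$. Replacing the last $D(y)$ coordinates of $y$ by $1$ gives a regular vector $\tilde y$.

The sum $\langle y,y\rangle_L$ is monotone in $L$. Hence a relative deviation above $1/100$ at $L$ forces one above $1/200$ at $L^-$ or $L^+$. By (2.1), the probability of such a deviation at some $L\in[x,2x]$ is at most $C(1/x+\varepsilon^2)$. Summing over dyadic $x$ gives
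$$
d:=\mathbb E\sqrt{D(Y)}\le C(1+\varepsilon^2\sqrt n)+\sum_kr_k\,\mathbb P(|Y_k|>b_k). \tag{3.6}
$$

Let $D^*=D(y)\vee D(y')$. By Cauchy–Schwarz, $|\langle\tilde y,\tilde y'\rangle_L|\le2L$ for $L\le D^*$, and $|\langle\tilde y,\tilde y'\rangle_L-\langle y,y'\rangle_L|\le3D^*$ for $L>D^*$. Both bounds are at most $3\sqrt{LD^*}$. Also $\big||\tilde y|^2-n\big|\le\big||y|^2-n\big|+D(y)$. Therefore
$$
Q(\tilde Y)\le Q+6d,\qquad\mathbb E\big||\tilde Y|^2-n\big|\le C\sqrt n\,(1+d+\varepsilon\sqrt n). \tag{3.7}
$$
In the rest of Section 3.1, $\bar Q=H+Q(\tilde Y)/\delta$.

**Step 2: truncating the martingale.** Put
$$
\theta_k=T_k^{-2}\,\mathbb E\big[X_k^2\mathbf 1_{|X_k|>T_k}\mid\mathcal F_{k-1}\big].
$$
Then $\theta_k\le T_k^{-2}$, and $\mathbb E\theta_k\le A^pT_k^{-p}$ for $p<\infty$. For $p=\infty$ we will have $T_k\ge A$, so $\theta_k=0$ and all terms below containing a $p$-dependent power of $T_k$ are absent.

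Enlarge the filtration by independent auxiliary variables at each step. Let $B_k$ be the event that $|X_k|>T_k$ or that a fresh uniform variable on $[0,1]$ is less than $\theta_k$. Then
$$
\theta_k\le\mathbb P(B_k\mid\mathcal F_{k-1})\le2\theta_k,\qquad\mathbb E[X_k^2\mathbf 1_{B_k}\mid\mathcal F_{k-1}]\le2T_k^2\theta_k .
$$
So, given $\mathcal F_{k-1}$ and $B_k$, the mean $\mu$ and variance $s^2$ of $X_k$ satisfy $\mu^2+s^2\le2T_k^2$. Set $\tilde X_k=\mu\pm s$ on $B_k$, with a fresh fair sign, and $\tilde X_k=X_k$ otherwise. This preserves (1.1). Moreover $|\tilde X_k|\le2T_k$ and $\mathbb E|\tilde X_k|^p\le A^p+2(2T_k)^p\,\mathbb E\theta_k\le C$, so $\tilde X$ is regular.

**Step 3: the cost of these changes.** Let $\tilde M_k=\sum_{j\le k}\tilde X_j\tilde Y_j$. We compare the events $\{X^TY\le t\}$ and $\{\tilde M_n+HG\le t\}$. Fix $Y=y$ with $D=D(y)<n$.

Suppose the first of the events $B_k$ occurs at a time $k\le n-D$. The two sums then agree up to time $k-1$. Given $\mathcal F_{k-1}$ and $B_k$, their remaining parts have second moments at most $2b_k^2T_k^2+2r_k^2\le Cr_k^2$. By Chebyshev's inequality, the two events differ with conditional probability at most $Cr_kw_{r_k}(\tilde M_{k-1}-t)$.

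If no $B_k$ occurs by time $n-D$, the same argument applies at that time. By Lemma 5, this case contributes at most $Cr_{n-D}/\sqrt n\le C(H+\sqrt D)/\sqrt n$. This last bound also covers $D=n$ trivially.

Average over $y$ and use (3.5), together with $\|\theta_k\|_2\le CT_k^{-1-p/2}$. We obtain
$$
\big|\mathbb P(X^TY\le t)-\mathbb P(\tilde M_n+HG\le t)\big|
\le C\frac{H+d}{\sqrt n}+C\sum_kr_k\Big(\frac{T_k^{-p}}{\sqrt n}+T_k^{-1-p/2}v_{k-1}\Big), \tag{3.8}
$$
where $v_k$ refers to $(\tilde X,\tilde Y)$.

**Step 4: Lindeberg swapping.** In this step we drop the tildes. Let $\sigma_k^2=H^2+\sum_{j>k}Y_j^2$, and put
$$
f_k(x)=\mathbb E_Y\Phi\Big(\frac{t-M_{k-1}^Y-xY_k}{\sigma_k}\Big),\qquad
\bar f_k(x)=\mathbb E_Y\Phi\Big(\frac{t-xY_k}{\sqrt{\sigma_0^2-Y_k^2}}\Big),\qquad h_k=f_k-\bar f_k .
$$
The function $f_k$ is $\mathcal F_{k-1}$-measurable, and telescoping gives
$$
\mathbb P(M_n^Y+HG\le t)-\mathbb E\Phi(t/\sigma_0)=\sum_k\mathbb E[f_k(X_k)-f_k(G)]. \tag{3.9}
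$$
Regularity gives $\sigma_0^2-Y_k^2\ge cn$. Since $\mathbb E|Y_k|^3\le C$, it follows that $|\bar f_k'''|\le Cn^{-3/2}$.

Let $s=r_{k-1}^2/4$, so that $\sigma_k^2-s\asymp r_k^2$. Writing $\phi_{\sigma_k^2}=\phi_{\sigma_k^2-s}*\phi_s$, we get for $i=3,4$
$$
h_k^{(i)}(x)=\int\Xi_{k-1}(a_u,z_u)\,du,\qquad a_u(Y)=(-Y_k)^i\phi^{(i-1)}_{\sigma_k^2-s}(u),\quad z_u(Y)=t-xY_k-u.
$$
Here $|a_u|\le Cb_k^4r_k^{1-i}w_{r_k}(u)$. Define the $\mathcal F_{k-1}$-measurable variable
$$
U_k=r_k^2\Big(|h_k'''(0)|+\int\frac{|h_k^{(4)}(x)|}{(1+|x|/r_k)^2}\,dx\Big).
$$
By Minkowski's inequality and (3.4),
$$
\|U_k\|_1\le Cb_k^4/\sqrt n,\qquad\|U_k\|_2\le Cb_k^4v_{k-1}.
$$
Also $|h_k'''(x)|\le r_k^{-2}(1+|x|/r_k)^2U_k$ for all $x$. Since $|X_k|\le2r_k$, Taylor's formula and (1.1) give
$$
|\mathbb E[f_k(X_k)-f_k(G)]|\le Cn^{-3/2}+Cr_k^{-2}\,\mathbb E[\gamma_kU_k]. \tag{3.10}
$$

Lemma 6 and (3.3) imply $\sqrt n\,\mathbb E[\gamma_kU_k]\le Cb_k^6e_k$, where
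$$
e_k=\begin{cases}(\bar Qr_k^{3-p})^{1/2},&3\le p\le4,\\ (\bar Q/r_k)^{1/(p-2)},&4<p<\infty,\\ 1\wedge(\bar Q/r_k)^{1/2},&p=\infty.\end{cases}
$$
For $p\le4$, use Cauchy–Schwarz and $\mathbb E\gamma_k^2\le CT_k^{4-p}\le Cr_k^{4-p}$. For $4<p<\infty$, use
$$
\mathbb E[\gamma_kU_k]\le\|\gamma_k\|_{p-2}\,\|U_k\|_1^{1-2/(p-2)}\,\|U_k\|_2^{2/(p-2)}.
$$
For $p=\infty$, use $\gamma_k\le C$.

By (3.7), we also have
$$
|\mathbb E\Phi(t/\sigma_0)-\Phi(t/\sqrt n)|\le \frac Cn\,\mathbb E|\sigma_0^2-n|\le C\,\frac{H+d+\varepsilon\sqrt n}{\sqrt n}.
$$
Combining this with (3.8)–(3.10) and Lemma 6 gives, for the original $X$ and $Y$,
$$
\sqrt n\,\Delta(X,Y)\le C(H+d+\varepsilon\sqrt n)+C\sum_k\frac1{r_k^2}\left[\frac{r_k^3}{T_k^p}+b_k^2\Big(\frac{\bar Qr_k^5}{T_k^{p+2}}\Big)^{1/2}+b_k^6e_k\right]. \tag{3.11}
$$

**Step 5: choosing the parameters.** In each case below, the claimed bound is trivial if $n$ is bounded or if the chosen $H$ exceeds $\sqrt n$.

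Let $3<p<\infty$. If $T_k$ were proportional to $r_k$ and $b_k$ were constant, each term in the bracket of (3.11) would be a strictly negative power of $r_k$. Fix $\delta=\delta(p)\le\frac16$ so small that these powers remain negative for all $0\le\eta\le\delta$. By (3.2), the sum is at most a constant times the bracket at $k=n$, where $r_n=H$. Thus
$$
\sqrt n\,\Delta(X,Y)\le C\big(H+d+\varepsilon\sqrt n+(\bar QH^{3-p})^{1/2}+e_n\big). \tag{3.12}
$$

For Theorem 1 we may assume $p\le4$. Take $\eta=\delta$, $H=2/\delta$ and $q=4/\delta$. The last sum in (3.6) is at most $\sum_kr_k(H/r_k)^4\le C$. Hence $d\le C(1+\varepsilon\sqrt n)$ and $\bar Q\le C(Q+d)$, and (3.12) proves Theorem 1.

For (2.2) take $\eta=0$, so that $d\le C$.

- If $3<p<\infty$, take $H=(2/\delta)Q^{1/(p-1)}$. Then $\bar Q\le CH^{p-1}$, and every term of (3.12) is at most $CH$.
- If $p=\infty$, take $\delta=1$ and $H=2A$. Then $T_k=2A$, $\bar Q\le CQ$ and $\sum_kr_k^{-2}e_k\le C\log(2Q)$.
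- If $p=3$, take $\delta=1/\log n$ and $H=2\log n$. Then $T_k\ge c\delta r_k$ and $\bar Q\le CQ\log n$. The bracket in (3.11) is at most $C\sqrt Q\log^3n$, and $\sum_kr_k^{-2}\le C\log n$.

This proves (2.2). ∎

### 3.2 Proof of Lemmas 5 and 6

For regular $y,y'$, let $L^*$ be the largest $L\le n$ with $|\langle y,y'\rangle_L|>L/2$, or $0$ if there is none. Put
$$
\ell=\sqrt{L^*+H^2},\qquad\lambda=\begin{cases}\ell\,(H/\ell)^{\delta/6},&L^*<n,\\ \ell=r_0,&L^*=n,\end{cases}\qquad\rho_k=r_k\vee\lambda .
$$
Note that $H\le\lambda\le\ell$. Both lemmas rest on the two-point estimate
$$
N_k:=\sup_{z,z'}\mathbb E\big[w_{r_k}(M_k^y-z)\,w_{\rho_k}(M_k^{y'}-z')\big]\le C/n. \tag{3.13}
$$

***Proof of (3.13).*** Fix $k$. Let $\mathbf y_j=(y_j,y_j')^T$, $\mathbf M_j=(M_j^y,M_j^{y'})^T$ and $\mathbf z=(z,z')^T$. For $j\le k$, set
$$
J_j=\operatorname{diag}(r_j^2,\rho_j^2),\qquad\Gamma_j=\sum_{l>j}\mathbf y_l\mathbf y_l^T,\qquad\Sigma_j=\tfrac14J_k+\Gamma_j-\Gamma_k .
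$$
Put $\kappa_j=\ell/\lambda$ if $\lambda<r_j\le\ell$, and $\kappa_j=1$ otherwise. We claim that
$$
c\kappa_j^{-2}J_j\preceq\Sigma_j\preceq CJ_j. \tag{3.14}
$$
The upper bound follows from $\Gamma_j\preceq3r_j^2I$. The same inequality at $j=k$ shows that
$$
16\,\xi^T\Sigma_j\xi\ge \mathcal E(\xi):=H^2\xi_1^2+\lambda^2\xi_2^2+\xi^T\Gamma_j\xi .
$$
If $r_j>\ell$, then $n-j>L^*$, so $\Gamma_j\succeq\frac14(n-j)I$. In this case $J_j=r_j^2I$, and the lower bound follows. If $r_j\le\ell$, use
$$
0.98(n-j)\xi_1^2\le\sum_{l>j}y_l^2\xi_1^2\le2\xi^T\Gamma_j\xi+3r_j^2\xi_2^2 .
$$
This gives $\xi^TJ_j\xi\le C(\mathcal E(\xi)+\rho_j^2\xi_2^2)\le C(\rho_j/\lambda)^2\mathcal E(\xi)$. Since $\rho_j/\lambda\le\kappa_j$, the claim (3.14) follows. As $\kappa_0=1$, we have in particular $\Sigma_0\succeq cnI$.

Because $\Sigma_{j-1}=\Sigma_j+\mathbf y_j\mathbf y_j^T$,
$$
\mathbb E\phi_{J_k/4}(\mathbf M_k-\mathbf z)-\phi_{\Sigma_0}(\mathbf z)
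=\sum_{j\le k}\mathbb E\big[\phi_{\Sigma_j}(\mathbf M_{j-1}+X_j\mathbf y_j-\mathbf z)-\phi_{\Sigma_j}(\mathbf M_{j-1}+G\mathbf y_j-\mathbf z)\big].
$$
By (3.14), the third derivative of $\phi_{\Sigma_j}$ at $x$ in the direction $\mathbf y_j$ is bounded by
$$
C|\Sigma_j^{-1/2}\mathbf y_j|^3(\det\Sigma_j)^{-1/2}e^{-x^T\Sigma_j^{-1}x/4}\le C\kappa_j^5b_j^3r_j^{-3}w_{r_j}(x_1)w_{\rho_j}(x_2).
$$
We have $|X_j\mathbf y_j|\le Cr_j$ and $|\mathbf y_j|\le Cr_j$. So Taylor's formula, (1.1) and (3.1) yield
$$
\big|\mathbb E\phi_{J_k/4}(\mathbf M_k-\mathbf z)-\phi_{\Sigma_0}(\mathbf z)\big|
\le C\sum_{j\le k}\frac{\kappa_j^5b_j^3}{r_j^3}\,\mathbb E\big[\gamma_jw_{r_j}(M_{j-1}^y-z)w_{\rho_j}(M_{j-1}^{y'}-z')\big]. \tag{3.15}
$$
With $\gamma_j\le2T_j$ and the convolution bound in (3.1), this gives
$$
N_k\le\frac Cn+C\sum_{j\le k}\frac{\kappa_j^5b_j^3T_j}{r_j^3}N_{j-1}.
$$
By (3.2), the coefficients sum to at most $C+C(\ell/\lambda)^5(H/\lambda)^\delta$. This is at most $C$, since $5\delta/6\le\delta(1-\delta/6)$. The discrete Gronwall inequality proves (3.13). ∎

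***Proof of Lemma 5.*** Take $y'=y$ and $z'=z$ in (3.13). Then $L^*=n$ and $\rho_k=r_0$, so
$$
\mathbb P(|M_k^y-z|\le r_k)\le Cr_kr_0/n\le Cr_k/\sqrt n
$$
for every $z$. Sum this bound over consecutive intervals of length $r_k$. ∎

***Proof of Lemma 6.*** Here $Q=Q(Y)$. For regular $y,y'$, Cauchy–Schwarz gives
$$
|\langle y,y'\rangle_L-\langle y,y'\rangle_{L^-}|\le1.02L-0.98L^-\le L/20.
$$
Thus $|\langle y,y'\rangle_L|>L/2$ implies $|\langle y,y'\rangle_{L^-}|>L^-/4$. Markov's inequality and a union bound over $\mathcal G$ give
$$
\mathbb P\big(L^*(Y,Y')\ge x^2\big)\le CQ/x\qquad(x\ge1). \tag{3.16}
$$

Fix $k$, $|a|\le1$ and $z$. For a given $y$, write $F=\phi_{r_k^2/4}(M_k^y-z(y))$ and $g=g_k(y,z(y))$, and define $F',g'$ from $y'$ in the same way. Then $\mathbb E\,\Xi_k(a,z)^2$ is the average, over two independent copies $y,y'$ of $Y$, of
$$
a(y)a(y')\big[(\mathbb EFF'-gg')-g(\mathbb EF'-g')-g'(\mathbb EF-g)\big]. \tag{3.17}
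$$

*The last two terms.* The computation leading to (3.15) works in one dimension with the variances $r_k^2/4+\sum_{j<l\le k}y_l^2\asymp r_j^2$. It gives
$$
|\mathbb EF-g|\le C\sum_{j\le k}b_j^3r_j^{-3}\,\mathbb E\big[\gamma_jw_{r_j}(M_{j-1}^y-z(y))\big].
$$
So these terms contribute at most $Cn^{-1/2}\sum_{j\le k}b_j^3r_j^{-3}\,\mathbb E[\gamma_jW_j]$, with $W_j$ as in (3.5).

*The first term, for pairs with $\ell\ge r_k$.* By (3.1) and (3.13), $|\mathbb EFF'-gg'|\le C\rho_k/(nr_k)$. We split the average of $\rho_k/r_k$ over these pairs into three parts.

- Pairs with $\ell\le2H$ contribute at most $2H/r_k$.
- Pairs with $L^*=n$ contribute at most $CQ/r_k$, by (3.16).
- The other pairs have $L^*\ge\ell^2/2$ and $\rho_k/r_k\le(\ell/r_k)^{1-\delta/6}$. By (3.16), those with $2^i\le\ell/r_k<2^{i+1}$ contribute at most $C2^{-i\delta/6}Q/r_k$.

The total contribution to (3.17) is therefore at most $C\bar Q/(nr_k)$.

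*The first term, for pairs with $\ell<r_k$.* Now $\rho_j=r_j$ and $\kappa_j=1$ for $j\le k$. The right side of (3.15) averages to at most $C\sum_{j\le k}b_j^3r_j^{-3}\,\mathbb E[\gamma_jW_j^2]$.

The product $gg'$ is obtained from $\phi_{\Sigma_0}(\mathbf z)$ by setting the off-diagonal entries of $\Sigma_0$ to zero. Along the segment between these two matrices the covariance stays above $cnI$. Hence
$$
|\phi_{\Sigma_0}(\mathbf z)-gg'|\le Cn^{-2}\big|\langle y,y'\rangle_n-\langle y,y'\rangle_{n-k}\big|,
$$
whose average is at most $CQn^{-3/2}\le CQ/(nr_k)$.

*Conclusion.* By (3.3) and (3.5),
$$
\mathbb E[\gamma_j(W_j^2+n^{-1/2}W_j)]\le C/n+CT_jv_{j-1}^2.
$$
Since $\eta\le\frac16$, we also have $\sum_{j\le k}b_j^3r_j^{-3}\le Cb_k^3/r_k$. Altogether,
$$
v_k^2\le\frac{Cb_k^3\bar Q}{nr_k}+C\sum_{j\le k}\frac{b_j^3T_j}{r_j^3}\,v_{j-1}^2 .
$$
The first term is nondecreasing in $k$, so (3.2) and Gronwall's inequality finish the proof. ∎

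### 3.3 Discussion on the assumptions

We now prove the rest of Theorem 2. It shows that no unbounded growth of $Q$ guarantees the rate $n^{-1/2}$.

Two copies of $Y^{(K)}$ use the same row with probability $1/K$. Otherwise full periods cancel, and $\langle Y,Y'\rangle_L=\langle Y,Y'\rangle_{L_0}$ with $L_0=L\bmod K$. Orthogonality of the columns gives $\mathbb E\langle Y,Y'\rangle_{L_0}^2=L_0$. Hence $Q\le1+\sqrt n/K\le3\sqrt n/K$, which gives the upper bound in (2.3).

For the lower bound we adapt the rare-event constructions of [1, 4] to act on all $K$ rows at once. Let $R=\lfloor(\sqrt n/K)^{1/(p-1)}\rfloor$. If $R$ is below a large constant, take the $X_k$ to be i.i.d. fair signs. Then $X^TY$ has an atom of mass at least $c/\sqrt n$, which suffices.

Otherwise, let the first $n-R^2\ge n/2$ increments be i.i.d. standard normal. Let $Z_1,\dots,Z_K$ be their weighted sums along the $K$ rows. These are jointly normal with variance $n-R^2$, and their covariances are at most $K\le\sqrt n$ in modulus. So each pair has joint density at most $C/n$.

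Let $B$ be the event that some $Z_i$ lies in $[-R,0]$. Off $B$, continue with standard normal increments. On $B$, use i.i.d. increments equal to $\pm10R$ with probability $1/(200R^2)$ each, and to $0$ otherwise. Then (1.1) holds, and
$$
\mathbb E|X_k|^p\le\mathbb E|G|^p+\frac{KR}{\sqrt n}(10R)^{p-2}\le\mathbb E|G|^p+10^{p-2}=:A_0(p)^p .
$$

Let $V$ be a sum of $R^2$ of these three-point increments, and put $\psi(z)=\mathbb P(z+V\le0)-\Phi(-z/R)$. Since $\mathbb P(V=0)\ge0.99$, we have $\psi\ge0.99-\Phi(1)>0.1$ on $[-R,0]$. Chebyshev's inequality gives $\int|\psi|\le CR$. Splitting according to whether $Z_i$ itself lies in $[-R,0]$,
$$
\mathbb P(X^TY\le0)-\frac12=\frac1K\sum_i\mathbb E[\mathbf 1_B\psi(Z_i)]\ge\frac{cR}{\sqrt n}-\frac{CKR^2}{n}.
$$
Since $KR/\sqrt n\le1/R$, this is at least $cR/(2\sqrt n)$ for large $R$. This proves (2.3). ∎

## 4 Proof of Theorem 3

Part (a) follows from Theorem 2 with $\sqrt n\le K\le2\sqrt n$. For part (b), the idea is that low entropy forces the conditional density of the weighted sum to be rough on many scales. The martingale then chooses its skewness to exploit this roughness.

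In this section constants depend only on $\alpha$, and $n$ is large. Put $H=n^{\alpha/2}$ and $r_k^2=n-k+H^2$, so that $\sum_kr_k^{-2}\le C\log n$.

**Step 1: roughness under Gaussian increments.** Let $\mathbf G=(G_1,\dots,G_n)$ be a standard normal vector independent of $Y$, and let $M_k^Y=\sum_{j\le k}G_jY_j$. The variable $T=M_n^Y+HG$ is normal with variance $n+H^2$. Its differential entropy given $\mathbf G$ is at most the entropy of $Y$ plus the differential entropy of $HG$. By the chain rule for mutual information,
$$
\sum_kI(G_k;T\mid G_1,\dots,G_{k-1})=I(\mathbf G;T)\ge\frac\alpha2\log n. \tag{4.1}
$$

Given $G_1,\dots,G_{k-1}$ and $G_k=x$, the density of $T$ is $m_x(t)=\mathbb E_Y\phi_{r_k^2}(t-M_{k-1}^Y-xY_k)$. Set
$$
u_k(t)=\mathbb E_Y\big[Y_k\,\phi_{r_k^2}(t-M_{k-1}^Y)\big].
$$
Cauchy–Schwarz in $Y$ and a Gaussian integral give
$$
\int\frac{(m_x-m_0+xu_k')^2}{m_0}\,dt\le e^{x^2/r_k^2}-1-\frac{x^2}{r_k^2}.
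$$
Mutual information is at most the mean relative entropy to any fixed reference law, and relative entropy is at most the $\chi^2$ divergence. So the $k$-th term of (4.1) is at most
$$
\mathbb E\int\frac{(m_{G_k}-m_0)^2}{m_0}\le2\,\mathbb E\int\frac{(u_k')^2}{m_0}+Cr_k^{-4}.
$$

Hölder's inequality in $Y$ gives $\int|u_k'|^3/m_0^2\le Cr_k^{-3}$. Since $\int|u_k|\le1$, Taylor's formula gives $\int|u_k'|\le2/s+(s/2)\int|u_k''|$ for every $s>0$. Thus $\int|u_k'|\le2(\int|u_k''|)^{1/2}$, and
$$
\int\frac{(u_k')^2}{m_0}\le\Big(\int|u_k'|\Big)^{1/2}\Big(\int\frac{|u_k'|^3}{m_0^2}\Big)^{1/2}\le Cr_k^{-3/2}\Big(\int|u_k''|\Big)^{1/4}.
$$
Insert this in (4.1) and apply Hölder's inequality to the sum over $k$. We obtain
$$
\sum_k\mathbb E\int|u_k''|\ge c\log n. \tag{4.2}
$$

**Step 2: choosing a time window and a threshold.** The indices are covered by boundedly many intervals $\mathcal I=\{k:R\le r_k<R^{1.1}\}$ with $R\ge H$. Fix one of them for which (4.2) still holds, with a smaller $c$, when the sum is restricted to $\mathcal I$. Note that $|\mathcal I|\le R^{2.2}$.

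We have $\mathbb E\int t^2|u_k''(t)|\,dt\le Cnr_k^{-2}$. So for a large constant $C_1$, the range $|t|>C_1\sqrt n$ carries at most half of the restricted sum. Hence there is a $t$, now fixed, with
$$
\sum_{k\in\mathcal I}\mathbb E|u_k''(t)|\ge c\frac{\log n}{\sqrt n}. \tag{4.3}
$$

**Step 3: the martingale.** For $k\in\mathcal I$ define the following functions of $x_1,\dots,x_{k-1}$:
$$
P_k(x)=r_k^2\,\mathbb E_Y\Big[Y_k\phi''_{r_k^2}\Big(t-\sum_{j<k}x_jY_j\Big)\Big],\qquad
\Omega_k(x)=\mathbb E_Y\frac{r_k}{r_k^2+(t-\sum_{j<k}x_jY_j)^2}.
$$
Then $P_k(\mathbf G)=r_k^2u_k''(t)$, and $|\partial_j^iP_k|+|\partial_j^i\Omega_k|\le Cr_k^{-i}\Omega_k$ for $i\le3$. Changing one coordinate by $s$ changes $\Omega_k$ by a factor of at most $C(1+s^2)$.

Let the $\zeta_k$ be i.i.d., independent of everything else, and equal to $2$ with probability $\frac15$ and to $-\frac12$ otherwise. Their first three moments are $0,1,\frac32$. Put $X_k=G_k$ for $k\notin\mathcal I$. For $k\in\mathcal I$, put $X_k=\zeta_k$ if $P_k(X)\le0$, and $X_k=-\zeta_k$ otherwise.

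Let $\hat X$ be any sequence that equals $\mathbf G$ before $\mathcal I$ and continues in $\mathcal I$ with martingale differences of conditional variance at most $1$. We claim that
$$
\mathbb E\,\Omega_k(\hat X)\le CR^{0.1}/\sqrt n\qquad(k\in\mathcal I). \tag{4.4}
$$
Let $k_0=\min\mathcal I-1$, so that $k_0\ge n-R^{2.2}$. Given $Y$ and $G_1,\dots,G_{k_0}$, the part of the sum inside $\mathcal I$ has second moment at most $R^{2.2}$. By Chebyshev's inequality,
$$
r_k\,\mathbb E\,\Omega_k(\hat X)\le C\,\mathbb E\big(1+|t-M_{k_0}^Y|/R^{1.1}\big)^{-2}\le CR^{1.1}/\sqrt n .
$$
The last step is trivial if $R^{2.2}\ge n/2$. Otherwise it holds because $M_{k_0}^Y$ is normal with variance $k_0\ge n/2$. This proves (4.4).

Next let $\vartheta=R^{-0.2}$ and $\Psi=(P_k^2+\vartheta^2\Omega_k^2)^{1/2}$. Then $0\le\Psi-|P_k|\le\vartheta\Omega_k$, and the chain rule gives $|\partial_j^3\Psi|\le C\vartheta^{-2}R^{-3}\Omega_k$. For each $j\in\mathcal I$ with $j<k$, swap $X_j$ and $G_j$ in
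$$
\Psi(X_1,\dots,X_{j-1},\,\cdot\,,G_{j+1},\dots,G_{k-1}).
$$
The first two conditional moments match, and (4.4) applies with the $j$-th coordinate set to $0$. Therefore
$$
\big|\mathbb E|P_k(X)|-\mathbb E|P_k(\mathbf G)|\big|\le C\big(\vartheta+\vartheta^{-2}R^{2.2-3}\big)\frac{R^{0.1}}{\sqrt n}\le\frac{CR^{-0.1}}{\sqrt n}. \tag{4.5}
$$

Finally apply (3.9) to $X$, with $\sigma_k=r_k$. The terms with $k\notin\mathcal I$ vanish. For $k\in\mathcal I$ we have $f_k'''(0)=-r_k^{-2}P_k(X)$ and $|f_k^{(4)}(x)|\le Cr_k^{-3}(1+x^2)\Omega_k(X)$. Our choice of signs gives
$$
\mathbb P(X^TY+HG\le t)-\Phi(t/r_0)\ge\sum_{k\in\mathcal I}\Big(\frac{\mathbb E|P_k(X)|}{4r_k^2}-\frac{C\,\mathbb E\Omega_k(X)}{r_k^3}\Big)\ge(c-CR^{-0.1})\frac{\log n}{\sqrt n},
$$
by (4.3)–(4.5). Convolution does not increase the Kolmogorov distance, so the left side is at most $\Delta(X,Y)$. Since $R\ge n^{\alpha/2}$, part (b) follows. ∎

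## 5 Random projection

### 5.1 Proof of Theorem 4

We use the natural filtrations of $X$ and $Z$. The $Z_k$ are uncorrelated, and the variables $Z_k^2-1$ are martingale differences. So (2.1) holds for $Y=Z$ with $\varepsilon=0$, and Theorem 1 gives $\Delta(X,Z)\le C/\sqrt n$.

As in [6], now take $Y=\Lambda Z/a$, where $\Lambda=S^TS$ and $a^2=m^2+mn$. We check the hypotheses of Theorem 1.

*Moments.* We have $\|\Lambda_{ij}-m\mathbf 1_{i=j}\|_q\le C\sqrt m$. Burkholder's inequality then gives $\|Y_i\|_q^2\le Ca^{-2}\sum_j\|\Lambda_{ij}\|_q^2\le C$.

*Correlations.* Put $B=\Lambda^2/a^2=\mathbb E[YY^T\mid S]$. For $i\ne j$, each monomial $S_{ui}S_{uk}S_{vk}S_{vj}$ of $(\Lambda^2)_{ij}$ has exactly one factor from column $i$ or exactly one from column $j$. Hence $\mathbb EY_iY_j=0$.

*Condition (2.1).* Write $(\Lambda^2)_{ij}=\sum_k\Lambda_{ik}\Lambda_{kj}$. The terms with $k\in\{i,j\}$ sum to $m^2\mathbf 1_{i=j}$, up to an $L^2$ error $Cm^{3/2}$. Given columns $i$ and $j$, the other terms are independent with mean $\Lambda_{ij}$. Their unconditional second moments are at most $Cm^2$. So they sum to $mn\mathbf 1_{i=j}$, up to an $L^2$ error $C(m\sqrt n+n\sqrt m)$. Consequently
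$$
\|B_{ij}-\mathbf 1_{i=j}\|_2\le C/\sqrt m. \tag{5.1}
$$

Let $\Pi$ be the projection onto the last $L$ coordinates, and let $N=\Lambda\Pi\Lambda/a^2$. Then
$$
\langle Y,Y\rangle_L=Z^TNZ,\qquad\operatorname{tr}N=\sum_{i>n-L}B_{ii},\qquad\operatorname{tr}N^2=\sum_{i,j>n-L}B_{ij}^2 .
$$
Given $S$, the sum
$$
Z^TNZ-\operatorname{tr}N=\sum_k\Big[N_{kk}(Z_k^2-1)+2Z_k\sum_{j<k}N_{jk}Z_j\Big]
$$
consists of martingale differences and has second moment at most $C\operatorname{tr}N^2$. By (5.1),
$$
\mathbb E(\langle Y,Y\rangle_L-L)^2\le C(L+L^2/m).
$$

Theorem 1 therefore applies with $\varepsilon=m^{-1/2}$ and gives $\Delta(X,Y)\le C(n^{-1/2}+m^{-1/2})$. The triangle inequality completes the proof. ∎

### 5.2 Discussion and open questions

At the endpoint $p=3$, which is the moment assumption of [6], bounded uncorrelated weights satisfying (2.1) with $\varepsilon=0$ improve the rate from $n^{-1/4}$ to $n^{-1/2}\log^4n$. We do not know whether a logarithm is necessary there. We have also not optimized the number $q(p)$ of moments required of the weights.

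Theorem 3 determines the necessary entropy to first order. For Hadamard weights, (2.3) shows more precisely that the rate $n^{-1/2}$ over $\mathcal M(p,A)$ requires $K\ge c\sqrt n$. It remains open whether every law on sign vectors needs entropy at least $\frac12\log n-O(1)$.
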